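# From Types to Individuals in Highest-earning Imitation Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large-population results for highest-earning imitation assume a fixed number of utility types. This paper asks what remains of them when each agent's utility is multiplied by her own permanent, independently drawn scale, which changes nobody's incentives. For two strategies and positive utilities with a nondegenerate attracting interior equilibrium, we obtain two exact criteria. The mean dynamics approximate the population if and only if the scales are bounded or have a rapidly varying tail. A population started at the equilibrium locks into one strategy, in a time that stays bounded as its size $N$ grows, if and only if the tail is dominatedly varying, as every Pareto tail is. Lognormal scales give logistic fluctuations of order $1/\sqrt{\log N}$. In an antidiagonal anticoordination game, where utilities vanish at the extremes, Pareto scales produce a phase transition at Zipf's exponent one. Below it, the population locks in within bounded time. Above it, both strategies survive forever in large populations, yet the limiting long-run distributions give no mass to any equilibrium of the mean dynamics.

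## I. Introduction

People and firms often copy whoever earns the most. Earnings, however, reflect both a decision and the size, wealth or talent of the decision-maker. A best-responder is unaffected by a personal factor that multiplies all her payoffs. An imitator of the highest earner cannot tell this factor apart from a good decision.

Finite heterogeneous populations of such imitators can fluctuate forever [2]. Aghaeeyan and Ramazi [1] showed that, with a fixed number of types, large populations follow a differential inclusion, the *mean dynamics*, and that their invariant measures concentrate near its equilibria. They obtained analogous results for mixed populations [3] and for best-responders [4]. In these limits, every utility function is shared by a positive fraction of the agents. *Do the mean dynamics survive when the highest earner is an individual rather than a type?* We answer this question by giving each agent of the model in [1] an independent scale.

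The paper makes three contributions. The first two concern positive utilities and a nondegenerate attracting interior equilibrium.

First, the mean dynamics are valid on finite horizons exactly when the scales are bounded or have a rapidly varying tail (**Theorem 1**). Under a standard extreme-value condition, the deviation from the equilibrium has an explicit logistic limit (**Theorem 2**).

Second, starting from the equilibrium, the time until the imitated strategy stops changing is bounded in probability exactly when the tail is dominatedly varying (**Theorem 3**). The main tool is a bound for arbitrary utilities: if only $J\le N/10$ of $N\ge 30$ agents can ever be the highest earner, this time has mean at most $6\cdot25^J$ (**Proposition 2**).

Third, in antidiagonal anticoordination games with Pareto scales, bounded-time lock-in occurs exactly for exponents below one. Exponents above one give stationary fluctuations that do not shrink with population size (**Theorem 4**).

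The closest works are [1] and [2]. Fu and Ramazi [2] allow each agent her own payoff matrix and characterize the ranges of fluctuations at a fixed population size. Their question is which states can be reached, whereas ours concerns times and probabilities as $N\to\infty$. Deterministic dynamics for continua of payoff types are available for best-response and related rules [5], [6], where no single agent matters. That a few large units can defeat averaging is known for firm-level shocks [7] and opinion dynamics [8]. Extreme values were used to model imitation of the most skilled individual in [9], and consensus under imitation with uncertain payoffs was proved for finite networks in [10]. We know of no earlier tail criterion for the dynamics studied here. The facts about sample maxima that we use are classical [11]–[13].

**Notations.** We write $[N]=\{1,\dots,N\}$ and $y_+=\max(y,0)$. An event holds *with high probability* (w.h.p.) if its probability tends to one as $N\to\infty$. Variables $X_N\in[0,\infty]$ are *tight* if $\lim_{t\to\infty}\limsup_N\mathbb P[X_N>t]=0$. The arrival times of a unit-rate Poisson process are $\Gamma_1<\Gamma_2<\cdots$.

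## II. Problem Formulation

Each of $N$ agents plays $\mathtt A$ or $\mathtt B$. Agent $v$ has a *type* $i_v\in[p]$, equal to $i$ with probability $\rho_i>0$, and a *scale* $W_v>0$ with tail $\bar F(w)=\mathbb P[W_v>w]$. She initially plays $\mathtt A$ with probability $x_0\in(0,1)$. All these draws are independent, and types and scales never change.

When a proportion $x$ of the agents play $\mathtt A$, agent $v$ earns
$$W_v\,u^{\mathtt A}_{i_v}(x)\qquad\text{or}\qquad W_v\,u^{\mathtt B}_{i_v}(x),$$
according to her strategy. The functions $u_i^{\mathtt A},u_i^{\mathtt B}$ are continuously differentiable on $[0,1]$. The *preferred strategy* is $\mathtt A$ if some highest earner plays $\mathtt A$, and $\mathtt B$ otherwise.

Agents are activated by independent unit-rate Poisson clocks, and an active agent adopts the preferred strategy. Observed at the activation times, this is the update rule of [1]. Let $\eta_v(t)$ be the indicator that $v$ plays $\mathtt A$, let $x^N(t)=\frac1N\sum_v\eta_v(t)$, and let $\lambda(t)$ be the indicator that $\mathtt A$ is preferred. The *lock-in time* is
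$$\tau_N=\sup\{t>0:\lambda(t)\neq\lambda(t-)\},\qquad\sup\emptyset=0.$$
If $\tau_N$ is finite, then $x^N$ moves monotonically to $0$ or $1$ afterwards.

Put $\bar u^{\mathtt A}=\max_iu_i^{\mathtt A}$ and $\bar u^{\mathtt B}=\max_iu_i^{\mathtt B}$. The mean dynamics of the proportion of $\mathtt A$-players, called the abstract dynamics in [1], are
$$\dot x\in\begin{cases}\{1-x\},&\bar u^{\mathtt A}(x)>\bar u^{\mathtt B}(x),\\ \{-x\},&\bar u^{\mathtt A}(x)<\bar u^{\mathtt B}(x),\\ [-x,1-x],&\text{otherwise.}\end{cases}\tag{1}$$

**Assumption 1.** All $u_i^{\mathtt A}$ and $u_i^{\mathtt B}$ are positive on $[0,1]$.

**Assumption 2.** At some $q\in(0,1)$ we have $\bar u^{\mathtt A}(q)=\bar u^{\mathtt B}(q)$. These maxima are attained by unique types $a$ and $b$, respectively, and $g=\log(u_b^{\mathtt B}/u_a^{\mathtt A})$ satisfies $\kappa:=g'(q)>0$.

Thus $q$ is an attracting interior equilibrium in the sense of [1]. Since $|x-q|$ decreases along (1) near $q$, the only solution starting at $q$ is constant.

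**Example 1.** There is one type, with $u^{\mathtt A}=2-x$ and $u^{\mathtt B}=1+x$. Both assumptions hold, with $q=1/2$ and $\kappa=4/3$.

**Example 2.** There is one type, with $u^{\mathtt A}=q(1-x)$ and $u^{\mathtt B}=(1-q)x$ for some $q\in(0,1)$. Up to a common factor, this is the general antidiagonal anticoordination game. Assumption 1 fails, because the rare strategy's relative advantage is unbounded.

With equal scales, a mixed population in either example ends up within $1/N$ of $q$ when $N$ is large. Unequal scales leave every agent's ranking of the strategies intact. Do they also leave the outcome intact?

## III. Background

We call the tail *rapid* if the scales are bounded or if $\bar F(Rw)/\bar F(w)\to0$ as $w\to\infty$ for every $R>1$. We call it *dominated* if the scales are unbounded and $\sup_w\bar F(w/2)/\bar F(w)<\infty$. These are the classes of rapid and dominated variation [12], with bounded laws added to the first. Exponential and lognormal tails are rapid, and Pareto tails are dominated.

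With $W^*=\max_vW_v$, the number of agents within a factor $R>1$ of the top is
$$J_N(R)=|\{v:W_v\ge W^*/R\}|.$$

**Lemma 1.**

1. If the tail is rapid, then $J_N(R)\to\infty$ in probability for every $R>1$.
2. If it is not rapid, then $\limsup_N\mathbb P[J_N(R)=1]>0$ for some $R>1$.
3. If it is dominated, then $J_N(R)$ is tight for every $R>1$.
4. If it is not dominated, then the conclusion of Part 1 holds along some sequence of population sizes.

Parts 1 and 2 are a form of Gnedenko's criterion for relative stability of maxima [11]. The Appendix proves all four parts.

We also use two standard facts [13]. First, suppose that for some $\beta_N\in\mathbb R$ and $\sigma_N>0$,
$$N\bar F(e^{\beta_N+\sigma_Ny})\to e^{-y}\quad\text{for all }y\in\mathbb R.\tag{2}$$
Then the $m$ largest of the variables $Y_v=(\log W_v-\beta_N)/\sigma_N$ converge jointly in law to $(-\log\Gamma_k)_{k\le m}$. Second, the order statistics $V_{(1)}<\dots<V_{(N)}$ of independent uniform variables on $(0,1)$ have the law of $(\Gamma_k/\Gamma_{N+1})_{k\le N}$.

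## IV. Markov Chain and Averaged State

In this section, scales and types are held fixed, so $\boldsymbol\eta=(\eta_v)$ is a finite Markov chain. The results hold even if every agent has arbitrary utility functions of $x$. Define the *averaged state* $z(t)\in[0,1]$ by
$$\dot z=\lambda-z,\qquad z(0)=x_0.$$
Although a single agent may control $\lambda$, the strategies satisfy a moment identity like that of independent coins with bias $z$.

**Lemma 2.** For every initial law of $\boldsymbol\eta$ and every $\mathcal G\subseteq[N]$, the process $e^{|\mathcal G|t}\prod_{v\in\mathcal G}(\eta_v(t)-z(t))$ is a martingale. In particular, under the initial law of Section II,
$$\mathbb E\prod_{v\in\mathcal G}\big(\eta_v(t)-z(t)\big)=0\qquad\text{for }\mathcal G\ne\emptyset.\tag{3}$$

*Proof.* Let $f=\prod_{v\in\mathcal G}(\eta_v-z)$, and let $f_v$ be this product without its $v$th factor. An activation of $v\in\mathcal G$ changes $f$ by $(\lambda-\eta_v)f_v$. Between activations, $\dot f=-(\lambda-z)\sum_vf_v$. Hence the generator of $(\boldsymbol\eta,z)$ maps the bounded function $f$ to $\sum_v(z-\eta_v)f_v=-|\mathcal G|f$. ∎

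Applying (3) to pairs, and Doob's inequality to $e^t(x^N-z)$, gives
$$\mathbb E\big(x^N(t)-z(t)\big)^2\le\frac1N,\qquad\mathbb E\sup_{t\le T}\big(x^N(t)-z(t)\big)^2\le\frac{4e^{2T}}N.\tag{4}$$
If $\tau_N\le t$, then at time $t+\log(2/\epsilon)$ the averaged state is within $\epsilon/2$ of the extreme towards which $x^N$ is moving. Chebyshev's inequality therefore yields
$$\mathbb P\Big[\tau_N\le t\text{ and }x^N(s)\in[\epsilon,1-\epsilon]\text{ for some }s\ge t+\log\tfrac2\epsilon\Big]\le\frac4{N\epsilon^2}.\tag{5}$$

**Lemma 3.** Let the initial law be that of Section II or any invariant measure. For $\mathcal G\subseteq[N]$, $y\in(0,1/2]$ and $t\geq0$,
$$\mathbb P\big[\text{all of }\mathcal G\text{ play }\mathtt B\text{ at time }t,\ x^N(t)\ge y\big]\le2e^{-|\mathcal G|y/5}.$$
The same holds with the strategies exchanged.

*Proof.* The products $P_1=\prod_{v\in\mathcal G}(1-\eta_v+z)$ and $P_2=\prod_{v\in[N]}(1+\eta_v-z)$ are nonnegative. Suppose the event occurs. If $z\ge y/4$, then $P_1\ge(1+y/4)^{|\mathcal G|}\ge e^{|\mathcal G|y/5}$. If $z<y/4$, then $P_2\ge(15/8)^{Ny}(1-y/4)^N\ge e^{Ny/5}$. The probability is thus at most $e^{-|\mathcal G|y/5}\,\mathbb E[P_1+P_2]$.

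Under the law of Section II, expanding the products and using (3) gives $\mathbb EP_1=\mathbb EP_2=1$. Under an invariant measure, both means tend to one as $t\to\infty$ by Lemma 2, while the probability does not depend on $t$. The argument is symmetric in the two strategies. ∎

## V. Finite Horizon Deterministic Approximation

Let $\mathcal T_{x_0}$ be the set of solutions of (1) starting at $x_0$. The approximation in question is that, for all $x_0\in(0,1)$ and $T>0$,
$$\inf_{x\in\mathcal T_{x_0}}\ \sup_{t\le T}|x^N(t)-x(t)|\to0\quad\text{in probability.}\tag{6}$$

**Proposition 1.** Under Assumption 1, (6) holds along any sequence of population sizes on which $J_N(R)\to\infty$ in probability for every $R>1$.

*Proof.* Fix $R>1$. Types, initial strategies and clocks are independent of the scales. So w.h.p., for each type and each strategy, some agent of that type with $W_v\ge W^*/R$ starts with that strategy and is not activated in $[0,T]$. On this event, throughout $[0,T]$,
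$$\bar u^{\mathtt A}(x^N)>R\,\bar u^{\mathtt B}(x^N)\Rightarrow\lambda=1,\qquad\bar u^{\mathtt B}(x^N)>R\,\bar u^{\mathtt A}(x^N)\Rightarrow\lambda=0.$$
By a diagonal choice and (4), there are $R_N\to1$ and $\epsilon_N\to0$ such that w.h.p. these implications hold with $R_N$, and $|x^N-z|\le\epsilon_N$ on $[0,T]$.

Take any sequence of paths with these properties. The functions $z$ are $1$-Lipschitz, so every subsequence has a further subsequence on which $z$ and $x^N$ converge uniformly to a Lipschitz function $x$. It satisfies $x(0)=x_0$ and $0\le\dot x+x\le1$ almost everywhere.

On a compact time interval where $\bar u^{\mathtt A}(x)>\bar u^{\mathtt B}(x)$, we have $\lambda\equiv1$ for large $N$, and hence $\dot x=1-x$. The reverse inequality gives $\dot x=-x$. Thus every limit solves (1), which proves (6). ∎

**Theorem 1.** Under Assumptions 1 and 2, the following are equivalent:

1. The tail is rapid.
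2. The approximation (6) holds.
3. For $x_0=q$ and at least one $t>0$, $x^N(t)\to q$ in probability.

*Proof.* Lemma 1 and Proposition 1 give $1\Rightarrow2$. The solution from $q$ is constant, so $2\Rightarrow3$.

Suppose the tail is not rapid. Let $x_0=q$, fix $t>0$, and take $R$ from Part 2 of Lemma 1. Choose $\delta>0$ with $Ru_a^{\mathtt A}>\bar u^{\mathtt B}$ on $[q-\delta,q+\delta]\subset(0,1)$. Consider the event that $J_N(R)=1$ and that the agent with the largest scale has type $a$, starts with $\mathtt A$, and is not activated in $[0,t]$. Its probability, $\rho_aqe^{-t}\,\mathbb P[J_N(R)=1]$, does not tend to zero.

On this event, up to time $t$, strategy $\mathtt A$ is preferred whenever $x^N\in[q-\delta,q+\delta]$. The process starts in this interval w.h.p. If it leaves, it does so upwards, and then $x^N(t)\ge q+\delta-1/N$. If it does not leave, then $z(t)=1-(1-q)e^{-t}>q$. In view of (4), Statement 3 fails. ∎

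Even when the approximation holds, its error can be set by the few largest scales.

**Theorem 2.** Let Assumptions 1 and 2 hold, let $x_0=q$, and suppose (2) holds with $\sigma_N\to0$ and $N\sigma_N\to\infty$. Then, for each $t>0$, the variable $\kappa\,(x^N(t)-q)/\sigma_N$ converges in law to a logistic variable $L$ with
$$\mathbb P[L>y]=\frac{\rho_aq}{\rho_aq+\rho_b(1-q)e^y}.\tag{7}$$

*Proof.* Label the agents by decreasing scale. By (2) and $\sigma_N\to0$, we have $W_m/W_1\to1$ in probability for each $m$. Proposition 1 and (4) then show that $x^N$ and $z$ tend to $q$ in probability, uniformly on $[0,t]$.

*Step 1: the two leading agents.* Let $Y^{\mathtt A}$ be the largest $Y_v$ among the type-$a$ agents playing $\mathtt A$ at time $t$. Define $Y^{\mathtt B}$ likewise for type $b$ and strategy $\mathtt B$.

By (3) and $z(t)\to q$, for every nonempty $\mathcal G\subseteq[m]$,
$$\mathbb E\Big[\prod_{v\in\mathcal G}(\eta_v(t)-q)\ \Big|\ \text{scales, types}\Big]\to0\quad\text{in }L^1.$$
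These products and the constants span all functions on $\{0,1\}^m$. Hence $\eta_1(t),\dots,\eta_m(t)$ are asymptotically independent Bernoulli($q$) variables, independent of the scales and types.

In particular, both maxima are attained within $[m]$ with limiting probability tending to one as $m\to\infty$. Thinning the Poisson process $(\Gamma_k)$ shows that $e^{-Y^{\mathtt A}}$ and $e^{-Y^{\mathtt B}}$ converge jointly to independent exponential variables with rates $\rho_aq$ and $\rho_b(1-q)$. So $Y^{\mathtt A}-Y^{\mathtt B}$ converges in law to $L$.

*Step 2: the population tracks them.* Given $\epsilon>0$, choose $m$ large and then $h\in(0,t)$ small. With probability at least $1-\epsilon$ for large $N$, both maxima are attained within $[m]$ and no agent of $[m]$ is activated in $[t-h,t]$. We work on this event, discarding further events of vanishing probability.

The two leading agents have scales $(1-o(1))W^*$. Near $q$, the other types' utilities for the respective strategies are smaller by a fixed factor. The two agents are therefore the best-earning $\mathtt A$-player and $\mathtt B$-player throughout $[t-h,t]$. On this interval,
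$$\lambda=1\iff g(x^N)\le\sigma_N(Y^{\mathtt A}-Y^{\mathtt B}).$$

Since $z\to q$ uniformly, $\lambda$ is not constant on $[t-h,t]$. As $g$ is increasing near $q$, after the first change of $\lambda$ the process alternates between the two grid points on either side of this threshold. Consequently,
$$g(x^N(t))=\sigma_N(Y^{\mathtt A}-Y^{\mathtt B})+O(1/N).$$
Finally, $g(x)\sim\kappa(x-q)$ as $x\to q$, we have $N\sigma_N\to\infty$, and $\epsilon$ is arbitrary. ∎

**Revisiting Example 1.** Let $\log W_v$ be normal with standard deviation $\gamma$. Then (2) holds with $\sigma_N=\gamma/\sqrt{2\log N}$, and $x^N(t)-\frac12$ is approximated by $\frac{3\gamma}{4\sqrt{2\log N}}L$ with $L$ standard logistic. For $\gamma=1/2$ and a million agents, this approximating law has standard deviation about $0.13$. With equal scales, the deviation is one agent.

## VI. Asymptotic Behavior

### A. Positive Utilities

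If only a few agents can be the highest earner, their agreement is permanent. It is not evident that they will agree soon, because a unique highest earner never switches while she leads. The next proof confines the population behind a temporary version of the walls of [2].

**Proposition 2.** Let every agent have arbitrary utility functions of $x$. Suppose that a set $\mathcal C$ of $J$ agents contains all highest earners at every state, and that $N\ge\max(10J,30)$. Then, from every initial state,
$$\mathbb E\,\tau_N\le6\cdot25^J.$$

*Proof.* It suffices to bound the mean time until all of $\mathcal C$ play the same strategy. Write $n=Nx^N$. Call a state *ready* if $\mathtt B$ is preferred and $n\le N/2+1$, or if $\mathtt A$ is preferred and $n\ge N/2-1$. At any other state, $n$ moves towards $N/2$ at rate at least $N/2$. A ready state is reached within $N/2$ jumps, hence in mean time at most one.

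Start from a ready state with $\mathtt B$ preferred; the other case is symmetric. We realize the chain by a random time change [14, Ch. 6]. Each agent has two independent unit-rate Poisson clocks. Her $\mathtt A$-clock advances only while $\mathtt A$ is preferred, and her $\mathtt B$-clock only while $\mathtt B$ is preferred. When a clock rings, she adopts its strategy. Put $\ell_{\mathtt A}=\log5$ and $\ell_{\mathtt B}=\log(5/4)$, and define two independent events:

- $E_1$: every agent of $\mathcal C$ has no $\mathtt A$-ring in $[0,\ell_{\mathtt A}]$ and some $\mathtt B$-ring in $[0,\ell_{\mathtt B}]$.
- $E_2$: more than $N/2+1$ agents outside $\mathcal C$ have some $\mathtt A$-ring in $[0,\ell_{\mathtt A}]$ and no $\mathtt B$-ring in $[0,\ell_{\mathtt B}]$.

We have $\mathbb P[E_1]=25^{-J}$. The count in $E_2$ is binomial with mean $\frac{16}{25}(N-J)\ge0.576N$. A binomial median is at least the integer part of the mean [15], and $\lfloor0.576N\rfloor>N/2+1$. So $\mathbb P[E_2]\ge1/2$.

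Assume both events. Let $s$ be the first time at which the $\mathtt A$-clocks read $\ell_{\mathtt A}$ or the $\mathtt B$-clocks read $\ell_{\mathtt B}$. Then $s\le\ell_{\mathtt A}+\ell_{\mathtt B}<2$.

Up to time $s$, nobody in $\mathcal C$ switches to $\mathtt A$. Whenever $n$ equals its initial value, the best $\mathtt A$-earning in $\mathcal C$ is therefore no higher than initially, and the best $\mathtt B$-earning is no lower. So $\mathtt B$ is preferred at those times. It follows that $n\le n(0)\le N/2+1$ on $[0,s]$.

If the $\mathtt A$-clocks read $\ell_{\mathtt A}$ at time $s$, all agents counted in $E_2$ would be playing $\mathtt A$, contradicting this bound. Hence the $\mathtt B$-clocks read $\ell_{\mathtt B}$, and all of $\mathcal C$ play $\mathtt B$.

Each attempt, including the wait for a ready state, has conditional mean duration at most $3$. It succeeds with conditional probability at least $25^{-J}/2$. Repeating the attempt proves the bound. ∎

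Under Assumption 1, fix $R_0$ larger than the ratio of the largest to the smallest value taken by the functions $u_i^{\mathtt A},u_i^{\mathtt B}$. An agent with $W_v<W^*/R_0$ always earns less than an agent with the largest scale. So we may take $J=J_N(R_0)$ in Proposition 2.

**Theorem 3.** Let Assumption 1 hold.

1. If the tail is dominated, then $\tau_N$ is tight for every $x_0$. Moreover, for each $\epsilon\in(0,1/2)$, the last time at which $x^N\in[\epsilon,1-\epsilon]$ is tight.

Suppose in addition that Assumption 2 holds and $x_0=q$.

2. If the tail is not dominated, then $\tau_N\to\infty$ in probability along a subsequence. Thus $\tau_N$ is tight if and only if the tail is dominated.
3. If the scales are unbounded and the tail is rapid, then $J_N(R_0)/N\to0$ in probability, and there are $c>0$ and $R_1>1$ such that w.h.p.
$$c\,J_N(R_1)\le\log\tau_N\le4J_N(R_0).\tag{8}$$

*Proof.* Part 1) By Lemma 1, $J_N(R_0)$ is tight. Condition on the scales and types, and apply Proposition 2 and Markov's inequality. The second claim follows from (5).

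Part 2) By Lemma 1 and Proposition 1, $x^N(t)\to q$ in probability for every $t$ along one subsequence. Then (5) gives $\mathbb P[\tau_N\le t]\to0$ along it.

Part 3) Since $W^*\to\infty$, the law of large numbers gives $J_N(R_0)/N\to0$. Also, $J_N(R_0)\to\infty$ and $25<e^4$. The upper bound follows from Proposition 2 and Markov's inequality.

For the lower bound, choose $\delta>0$ such that $a$ and $b$ are the unique maximizing types on $[q-\delta,q+\delta]\subset(0,1)$ and $g(q-\delta)<0<g(q+\delta)$. Choose $R_1>1$ with $\log R_1<|g(q\pm\delta)|$. Condition on the scales and types, and let $\mathcal G$ be the set of type-$a$ agents with $W_v\ge W^*/R_1$. Its size $m$ is w.h.p. at least $\rho_aJ_N(R_1)/2$, and so tends to infinity.

Let $\theta$ be the first time at which all of $\mathcal G$ play $\mathtt B$ and $x^N\ge q-\delta$. For large $N$, the process cannot cross $q-\delta$ downwards before $\theta$, since any $\mathtt A$-player of $\mathcal G$ outearns all $\mathtt B$-players there.

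Let $m\ge4$ and $s\le1/m$. During $(\theta,\theta+s]$, nobody in $\mathcal G$ is activated with probability at least $1/e$. Independently, at most half of those who play $\mathtt A$ at time $\theta$ are activated with probability at least $1/2$. Integrating Lemma 3 over $[0,T+1]$ with $y=(q-\delta)/2$ therefore gives
$$\frac{\mathbb P[\theta\le T]}{2em}\le2(T+1)e^{-my/5}.$$
The same argument applies at $q+\delta$. For small $c>0$, the process thus w.h.p. stays in $[q-\delta,q+\delta]$ until time $e^{2cJ_N(R_1)}$. Apply (5) with $t=e^{cJ_N(R_1)}$. ∎

**Revisiting Example 1.** With Pareto scales of any exponent, the population heads permanently to an extreme after a tight time, although every solution of (1) converges to $1/2$. With lognormal scales, the Gaussian tail estimate gives $\log J_N(R)\sim\gamma^{-1}\sqrt{2\log N}\,\log R$ in probability. By (8), coexistence started at $1/2$ then lasts for a time $\exp\exp\Theta(\sqrt{\log N})$.

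**Remark 1.** Additive baselines are also covered. Earnings $\xi_v+u(x)$ induce the same dynamics as $e^{\xi_v}e^{u(x)}$, for which Assumption 1 is automatic. Gaussian baselines give a rapid tail. Exponential and Gumbel baselines give a dominated tail, however small their variance. For instance, Theorems 1–3 apply to [1, Example 1] with additive baselines, where $q\approx0.509$, $a=1$, $b=4$ and $\kappa=1.75$.

### B. Antidiagonal Anticoordination

In Example 2, an agent with a small scale can lead once her strategy is rare enough. Can this protect coexistence?

Let $\bar F(w)=w^{-\alpha}$ for $w\ge1$, and label the agents by decreasing scale. Only ratios of scales matter. By Section III, we may therefore give agent $k$ the scale
$$w_k=(\Gamma_1/\Gamma_k)^{1/\alpha}$$
for all population sizes at once.

**Theorem 4.** In Example 2 with these scales, the following hold for almost every $(\Gamma_k)$.

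1. For every $x_0$, the time $\tau_N$ is tight if $\alpha<1$, and $\tau_N\to\infty$ in probability if $\alpha\ge1$.
2. If $\alpha>1$, there are $c,C,\delta>0$ such that the following holds for all large $N$. The chain cannot leave the set of states with $0<x^N<1$, and every invariant probability measure $\mu$ on this set satisfies
$$\mu\big(\min(x^N,1-x^N)\le\epsilon\big)\le C\exp(-c\,\epsilon^{1-\alpha})\quad\text{for all }\epsilon>0,\tag{9}$$
$$\frac cN\le\mu\Big(x^N=\frac nN\Big)\le\frac CN\quad\text{for all integers }n\text{ with }\Big|\frac nN-q\Big|\le\delta.\tag{10}$$

*Proof.* Put $r=u^{\mathtt A}/u^{\mathtt B}$, a decreasing function with $r(q)=1$. The equation $w_kr(x)=1$ has the solution
$$q_k=\frac{qw_k}{1-q+qw_k}.$$
Here $q=q_1>q_2>\cdots$. Since $\Gamma_k/k\to1$, the ratio $q_k/k^{-1/\alpha}$ lies between two positive constants. For $0<x^N\le q$,
$$\mathtt A\text{ is preferred}\iff\text{some agent }k\text{ with }q_k\ge x^N\text{ plays }\mathtt A.\tag{11}$$
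Indeed, if agent 1 plays $\mathtt A$, she is the highest earner. Otherwise the best $\mathtt B$-earning is $u^{\mathtt B}(x^N)$, which an $\mathtt A$-player $k$ reaches exactly when $q_k\geq x^N$.

Almost surely, no two agents tie at any rational $x\in(0,1)$. The model is then symmetric under exchanging the strategies and replacing $q$ by $1-q$. We give the arguments below $q$ and use this symmetry above it. We call $Nx^N$ the *level*.

Part 1) Take $R>1$ with $1/R\notin\{w_k\}$, so large that $x_0$ is interior to $\mathcal I=\{x:1/R\le r(x)\le R\}$. Let $J$ be the number of indices with $w_k>1/R$, so that $q_{J+1}<\min\mathcal I<q_J$. While $x^N\in\mathcal I$, every agent $k>J$ earns less than agent 1. We may assume $x^N(0)\in\mathcal I$, which holds w.h.p.

The exit time $\theta$ from $\mathcal I$ is tight. To see this, freeze the utilities outside $\mathcal I$ at their values at the nearest endpoint. The process is unchanged until $\theta$, and Proposition 2 and (5) apply to the modified one with $\mathcal C=[J]$.

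Condition on a downward exit, to level $n$. For large $N$, (11) shows that all of $[J]$ play $\mathtt B$ at time $\theta$. Before $\theta$, the other agents affect the preferred strategy only through the level. The law of the stopped process is therefore invariant under permutations of these agents. Hence the $\mathtt A$-players at time $\theta$ form a uniform $n$-subset of $\{J+1,\dots,N\}$.

List these $\mathtt A$-players in reverse order of their next activations, followed by the other agents of $\{J+1,\dots,N\}$ in random order. The list is a uniform permutation. As long as $\mathtt B$ remains preferred, the $\mathtt A$-players at level $m$ are its first $m$ entries. By (11), $\mathtt B$ remains preferred forever exactly when every agent $k>J$ occupies a position greater than $n_k=\lfloor Nq_k\rfloor$. Note that $n_k\le n$.

The $n_k$ are nonincreasing. Placing the agents in the order $J+1,J+2,\dots$ thus gives
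$$\Pi:=\mathbb P[\tau_N<\theta\mid\text{downward exit}]=\prod_{k=J+1}^N\Big(1-\frac{n_k}{N-k+1}\Big)_+ .$$
A union bound and this product yield, respectively,
$$1-\frac N{N-J}\sum_{k>J}q_k\ \le\ \Pi\ \le\ \exp\Big(-\sum_{k=J+1}^N\frac{n_k}N\Big).\tag{12}$$

If $\alpha<1$, then $\sum_kq_k<\infty$. Taking $R$ large makes $\liminf_N\mathbb P[\tau_N<\theta]$ arbitrarily close to one. Since $\theta$ is tight for each $R$, so is $\tau_N$.

If $\alpha\ge1$, then $\sum_kq_k=\infty$, so $\mathbb P[\tau_N<\theta]\to0$ for each $R$. On $[0,T]$, the averaged state stays in $[x_0e^{-T},1-(1-x_0)e^{-T}]$. By (4), $\theta>T$ w.h.p. once $R$ is large. Hence $\tau_N\to\infty$ in probability.

Part 2) Since $Nq_N\to\infty$, (11) shows that $\mathtt A$ is always preferred at level 1 for large $N$. Likewise, $\mathtt B$ is always preferred at level $N-1$. This proves the first claim.

Let $\mu_n^{\mathtt A}$ and $\mu_n^{\mathtt B}$ be the masses of the states at level $n$ where $\mathtt A$ and $\mathtt B$ are preferred, respectively. Let $\nu_n$ be the mass of the set $\mathcal S_n$ of states at level $n$ where agent 1 plays $\mathtt A$. Balancing the flow between adjacent levels gives
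$$(N-n)\mu_n^{\mathtt A}=(n+1)\mu_{n+1}^{\mathtt B}.\tag{13}$$

*Step 1: mass at low levels forces an upward flow.* For $1\le n\le qN$, the set $\mathcal S_n$ is left at rate $N-n$. It is entered at rate $N-n+1$ from $\mathcal S_{n-1}$, and at rate one from the other states at level $n-1$ where $\mathtt A$ is preferred. Therefore
$$(N-n)\nu_n\ge(N-n)\nu_{n-1}+\mu_{n-1}^{\mathtt A}.$$
Summing gives $\mu_n^{\mathtt A}\ge\nu_n\ge\frac1N\sum_{j<n}\mu_j^{\mathtt A}$. By (13), $\mu_j^{\mathtt B}\le(N/j)\mu_{j-1}^{\mathtt A}$. Hence, for $1\le m<n\le qN$,
$$\mu(m\le Nx^N<n)\le\Big(1+\frac Nm\Big)\sum_{j<n}\mu_j^{\mathtt A}\le\frac{2N^2}m\,\mu_n^{\mathtt A}.\tag{14}$$

*Step 2: the extremes.* Let $y=m/N\le q/8$. For $2m\le n<4m$, (13) and (14) give $\mu(y\le x^N<2y)\le16N\mu_{n+1}^{\mathtt B}$. Averaging over these $n$,
$$\mu(y\le x^N<2y)\le\frac8y\,\mu\big(\mathtt B\text{ is preferred},\ 2y<x^N\le4y\big).$$
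On the last event, all of $\mathcal G=\{k\le N:q_k\ge4y\}$ play $\mathtt B$, by (11). If $\mathcal G=[N]$, the event is empty. Otherwise $1\in\mathcal G$ and $q_{|\mathcal G|+1}<4y$, so $|\mathcal G|\ge c_1y^{-\alpha}$ with $c_1>0$ independent of $N$ and $y$. In both cases, Lemma 3 gives
$$\mu(y\le x^N<2y)\le\frac{16}y\,e^{-c_1y^{1-\alpha}/5}\le C_1\,y\,e^{-c_1y^{1-\alpha}/10}$$
for a constant $C_1$, because $\alpha>1$. Summing over $y=2^j/N\le\epsilon$, $j\ge0$, and using symmetry proves (9) for small $\epsilon$. Enlarging $C$ covers all $\epsilon$.

*Step 3: the interior equilibrium.* Choose $\delta$ with $w_2<\min(r,1/r)$ on $[q-2\delta,q+2\delta]\subset(0,1)$. On this interval agent 1 is the unique highest earner. So $\nu_n=\mu_n^{\mathtt A}$ there, and $\mathcal S_n$ is entered only from $\mathcal S_{n-1}$ when both adjacent levels lie in the interval. Thus $\phi=(N-n)\mu_n^{\mathtt A}$ is constant over these levels. By (13), for large $N$,
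$$\mu\Big(x^N=\frac nN\Big)=\phi\Big(\frac1{N-n}+\frac1n\Big)\qquad\text{whenever }\Big|\frac nN-q\Big|\le\delta.$$
These masses are within a constant factor of each other and sum to at most one. This gives the upper bound in (10).

For the lower bound, use (9) to fix $\epsilon$ with $\mu(\epsilon\le x^N\le1-\epsilon)\ge3/4$. The levels $\lfloor qN\rfloor$ and $\lceil qN\rceil$ have mass $O(1/N)$. By symmetry, we may assume that $\mu(\lceil\epsilon N\rceil\le Nx^N<\lfloor qN\rfloor)\ge1/4$. Then (14) gives $\mu^{\mathtt A}_{\lfloor qN\rfloor}\ge\epsilon/(8N)$. Comparability of the masses extends this bound, up to a constant, to all levels in (10). ∎

**Revisiting Example 2.** With equal scales, the long-run distribution of a mixed population converges to the point mass at $q$. With Pareto scales and $\alpha<1$, the population heads permanently to an extreme after a tight time. For $\alpha>1$, (9) and (10) show that every weak limit of its long-run distributions gives mass zero to $\{0,q,1\}$ and has a density bounded below near $q$. The equilibria of the mean dynamics then carry none of the limiting mass, even if the two extremes are counted among them.

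## VII. Concluding Remarks

Personal scales do not alter incentives, but their upper tail governs highest-earning imitation in large populations. For positive utilities with a nondegenerate attracting interior equilibrium, a rapid tail is exactly what the mean dynamics of [1] require, and a dominated tail is exactly what makes lock-in from that equilibrium occur in bounded time. In antidiagonal anticoordination games, the Pareto exponent one separates bounded-time lock-in from macroscopic stationary fluctuations.

At the critical exponent, we proved that the lock-in time diverges but did not determine where the population spends its time. That question, and the sharp constant in the lifetime bound (8), remain open.

## References

[1] A. Aghaeeyan and P. Ramazi, "From discrete to continuous highest-earning imitation dynamics," arXiv:2605.09831, 2026.

[2] Y. Fu and P. Ramazi, "Evolutionary matrix-game dynamics under imitation in heterogeneous populations," *Automatica*, vol. 159, 111354, 2024.

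[3] A. Aghaeeyan and P. Ramazi, "From discrete to continuous mixed populations of conformists, nonconformists, and imitators," arXiv:2602.01492, 2026.

[4] A. Aghaeeyan and P. Ramazi, "From discrete to continuous binary best-response dynamics: Discrete fluctuations almost surely vanish with population size," arXiv:2311.01995, 2023.

[5] J. C. Ely and W. H. Sandholm, "Evolution in Bayesian games I: Theory," *Games and Economic Behavior*, vol. 53, pp. 83–109, 2005.

[6] D. Zusai, "Evolutionary dynamics in heterogeneous populations: A general framework for an arbitrary type distribution," arXiv:1805.04897, 2018.

[7] X. Gabaix, "The granular origins of aggregate fluctuations," *Econometrica*, vol. 79, pp. 733–772, 2011.

[8] B. Golub and M. O. Jackson, "Naïve learning in social networks and the wisdom of crowds," *American Economic Journal: Microeconomics*, vol. 2, pp. 112–149, 2010.

[9] J. Henrich, "Demography and cultural evolution," *American Antiquity*, vol. 69, pp. 197–214, 2004.

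[10] N. Tsakas, "Imitating the most successful neighbor in social networks," MPRA Paper 45210, 2013.

[11] B. Gnedenko, "Sur la distribution limite du terme maximum d'une série aléatoire," *Annals of Mathematics*, vol. 44, pp. 423–453, 1943.

[12] N. H. Bingham, C. M. Goldie, and J. L. Teugels, *Regular Variation*. Cambridge University Press, 1987.

[13] S. I. Resnick, *Extreme Values, Regular Variation, and Point Processes*. Springer, 1987.

[14] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence*. Wiley, 1986.

[15] R. Kaas and J. M. Buhrman, "Mean, median and mode in binomial distributions," *Statistica Neerlandica*, vol. 34, pp. 13–18, 1980.

## Appendix

*Proof of Lemma 1.* Suppose first that the scales have a finite essential supremum $\bar w$. Then $J_N(R)\ge|\{v:W_v>\bar w/R\}|\to\infty$, which settles the bounded case.

Now let the scales be unbounded, so that $W^*\to\infty$. Write $W_v=U(V_v)$, where the $V_v$ are independent uniform variables and $U(s)=\inf\{w:\bar F(w)\le s\}$. Then $U(s)>w$ if and only if $s<\bar F(w)$. For $N\ge k\ge2$, the ratio $V_{(1)}/V_{(k)}$ has the law of $\Gamma_1/\Gamma_k$, so it exceeds $y\in[0,1]$ with probability $(1-y)^{k-1}$.

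Part 1) We always have $V_{(1)}<\bar F(W^*/\sqrt R)$. If $J_N(R)<k$, then $V_{(k)}\ge\bar F(W^*/R)$, and hence
$$\frac{V_{(1)}}{V_{(k)}}\le\frac{\bar F(W^*/\sqrt R)}{\bar F(W^*/R)}.$$
The right side tends to zero in probability. The left side is positive and has a fixed law. So $\mathbb P[J_N(R)<k]\to0$.

Part 2) There are $R>1$, $\epsilon>0$ and $y_n\to\infty$ with $\bar F(Ry_n)\ge\epsilon\bar F(y_n)$. Take $N=\lceil1/\bar F(y_n)\rceil$. One scale exceeds $Ry_n$ and all others are at most $y_n$ with probability
$$N\bar F(Ry_n)\big(1-\bar F(y_n)\big)^{N-1}\ge\epsilon/e-o(1).$$
On this event, $J_N(R)=1$.

Part 3) Iterating the definition shows that $K=\sup_w\bar F(w/(2R))/\bar F(w)$ is finite. If $J_N(R)\ge k$, then
$$V_{(k)}<\bar F\big(W^*/(2R)\big)\le K\bar F(W^*)\le KV_{(1)}.$$
Thus $\mathbb P[J_N(R)\ge k]\le(1-1/K)^{k-1}$.

Part 4) For each $n$, the ratio $\bar F(2^{-1/n}w)/\bar F(w)$ is unbounded in $w$, since otherwise iteration would make the tail dominated. Choose $y_n$ at which it is at least $n^2$, and take $N_n=\lceil n/\bar F(2^{-1/n}y_n)\rceil$. The expected number of scales above $y_n$ is at most $(n+1)/n^2$. The number above $2^{-1/n}y_n$ is binomial with mean at least $n$. Hence $J_{N_n}(2^{1/n})\to\infty$ in probability, and the same follows for every fixed $R>1$. ∎
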